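# The Overhead of Adaptive Speculative Decoding Is a Power of log* L

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive speculative decoding chooses one of $K$ draft models in each round and observes only the accepted tokens. The stopping time guarantees of BanditSpec (Hou et al., 2025) for this problem grow polynomially with the speculation length $L$. This paper asks how far that dependence can be reduced for arbitrary autoregressive draft models, without any stationarity assumption. We first prove that it cannot be removed. If the best drafter needs at most about $(\log^*L)/(2K)$ rounds, then a schedule that ignores all feedback is minimax optimal to within half a round. We then design an algorithm, ProbeSpec, that uses $1+\varepsilon$ times as many rounds as the best drafter, plus an overhead polynomial in $K$, $1/\varepsilon$ and $\log^*L$. Hence, for fixed $K$ and every competitive ratio strictly between $1$ and $K$, the optimal overhead is $(\log^*L)^{\Theta(1)}$.

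## 1 Introduction

A Large Language Model (LLM) generates text one token at a time, and each token costs a forward pass. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a cheap drafter propose $L$ tokens, which the target model checks in a single pass. Which drafter is best depends on the prompt, so it is natural to choose it online.

Hou et al. (2025) cast this choice as a bandit problem whose objective is the *stopping time*, the number of rounds until the text is complete. Let $\mathrm{ST}^*$ be the stopping time of the best of $K$ arms. For accepted lengths that are fixed in advance for every round, their Theorem 5.3 bounds the regret of EXP3Spec by
$$4L^2K\log K+2L\sqrt{\mathrm{ST}^*K\log K}.$$
EXP3Spec therefore stops within $(1+\varepsilon)\mathrm{ST}^*+O(L^2K\log K/\varepsilon)$ rounds in expectation. The factors of $L$ arise because rewards are counted in tokens and regret is counted in rounds. In contrast, cycling through the drafters takes at most $K\,\mathrm{ST}^*$ rounds, however large $L$ is. This raises two questions. Must an algorithm that improves on this factor $K$ pay for $L$ at all? If so, how much?

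We answer both questions for vanilla speculative decoding with arbitrary draft models. Our contributions are as follows.

- **Lower bound (Theorem 4.1).** Every algorithm with competitive ratio $\rho<K$ has an additive overhead of at least $\frac14(1-\rho/K)\log^*L-K$. In particular, no regret bound can be both sublinear in $\mathrm{ST}^*$ and independent of $L$.
- **A progress statistic (Proposition 5.1).** We construct a statistic of a single decoding run whose change under a short trial of another drafter is approximately the number of *rounds* saved. Its range is polynomial in $\log^*L$.
- **Upper bound (Theorem 5.2).** Using this statistic, ProbeSpec attains ratio $1+\varepsilon$ with overhead $(\log^*L)^{9+o(1)}$ for fixed $K$ and $\varepsilon$. This holds under both greedy and sampling decoding.

These results concern what the feedback permits. The exponents of $K$ and $1/\varepsilon$ in the upper bound are large, and ProbeSpec is not intended for deployment. Related works, including the sources of the techniques, are discussed in Appendix A.

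## 2 Preliminaries

**LLM Decoding.** Fix a prompt and a target model. Under greedy decoding the output is a fixed sequence of $N$ tokens, the last of which is EOS. Decoding is at *position* $x$ when $x$ tokens have been produced. Sampling decoding is treated in Appendix B.

**Speculative Decoding.** Let $E_i$ be the set of positions $v$ at which drafter $i$, given the first $v-1$ correct tokens, mispredicts token $v$. By convention, every $v\ge N$ belongs to every $E_i$. A round keeps the draft up to its first mistake and appends one token from the target model. A round with drafter $i$ that starts at $x$ therefore ends at
$$f_i(x)=\min\big(\{x+L+1\}\cup\{v\in E_i:v>x\}\big).\tag{1}$$
We call $\nu=(N,E_1,\dots,E_K)$ an *instance*. Every instance is realized by deterministic models: the target repeats one token until it emits EOS at position $N$, and drafter $i$ proposes a wrong token exactly on $E_i$.

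**Bandit Feedback.** As in Hou et al. (2025), a randomized algorithm $\mathtt{ALG}$ selects a drafter in each round. It uses only its past choices and the tokens returned so far. It knows $K\ge2$ and $L\ge2$, but not $\nu$.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Put $\mathrm{tw}(0)=1$, $\mathrm{tw}(k+1)=2^{\mathrm{tw}(k)}$ and $\log^*L=\min\{k:\mathrm{tw}(k)\ge L\}$. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde O$ hides factors polylogarithmic in its argument.

## 3 The Overhead of Adaptive Speculative Decoding

Let $\mathrm{ST}(\mathtt{ALG},\nu)$ be the number of rounds that $\mathtt{ALG}$ needs to reach position $N$. Let $\mathrm{ST}^*(\nu)$ be the smallest such number for a fixed drafter. We define the minimax *stopping time regret* and the optimal *overhead* at ratio $\rho$ by
$$\mathrm{Reg}^*(T,K,L)=\inf_{\mathtt{ALG}}\ \sup_{\nu:\,\mathrm{ST}^*(\nu)\le T}\big(\mathbb E[\mathrm{ST}(\mathtt{ALG},\nu)]-\mathrm{ST}^*(\nu)\big),$$
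$$\mathsf A_\rho(K,L)=\inf_{\mathtt{ALG}}\ \sup_{\nu}\big(\mathbb E[\mathrm{ST}(\mathtt{ALG},\nu)]-\rho\,\mathrm{ST}^*(\nu)\big).$$
Two guarantees are available without any learning.

**Proposition 3.1.** *Round robin stops within $K\,\mathrm{ST}^*$ rounds, so $\mathsf A_\rho(K,L)\le0$ for $\rho\ge K$. Moreover, $\mathrm{Reg}^*(T,K,L)\le(K-1)T/2$.*

The proof is in Appendix C.1. The rest of the paper concerns the remaining ratios.

**Question:** *For $1<\rho<K$, how does $\mathsf A_\rho(K,L)$ grow with $L$?*

**Why are accepted lengths indexed by position?** Assumption 5.1 of Hou et al. (2025) fixes the accepted lengths as a table indexed by arm and *round*. For arbitrary such tables, an overhead of order $L$ is unavoidable. For example, take $N=L+1$, let one hidden arm return $L+1$ tokens in the first round, and let all other entries be $1$.

No autoregressive drafter behaves in this way. If it predicts the whole text from position $0$, then it also does so from position $1$. Equation (1) describes the actual dynamics, and this structure is what permits a smaller overhead. It also creates a difficulty, because each choice changes the starting positions of all later rounds.

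## 4 A Lower Bound for All Algorithms

**Theorem 4.1 (Lower Bound).** *Let $T\ge1$ be an integer and $L\ge\mathrm{tw}(2KT+2)$. For every $\mathtt{ALG}$ there are instances $\nu_{i,t}$, for $i\in[K]$ and $t\in[T]$, such that $\mathrm{ST}^*(\nu_{i,t})=t$ and*
$$\frac1{KT}\sum_{i,t}\mathbb E[\mathrm{ST}(\mathtt{ALG},\nu_{i,t})]\ge\frac{KT}2 .$$
*Consequently,*
$$\frac{(K-1)T-1}2\le\mathrm{Reg}^*(T,K,L)\le\frac{(K-1)T}2 .$$
*In addition, whenever $1\le\rho\le K$ and $\log^*L\ge2K+3$,*
$$\mathsf A_\rho(K,L)\ge\tfrac14(1-\rho/K)\log^*L-K .$$

The proof is in Appendix C.2. In these instances one drafter is $KT+1$ times faster than all the others. However, the errors lie in a set of positions on which the choices of $\mathtt{ALG}$ hardly depend on the observed lengths.

## 5 An Upper Bound Polynomial in log* L

### 5.1 Measuring Progress in Rounds

Suppose that we try a drafter briefly and want to know how many rounds the trial saved. Its token count does not tell us, because the local number of tokens per round is unknown. Counting the rounds until a *finish line* would work, provided that the line is not too far ahead and does not move when the trial changes.

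We generate many candidate finish lines. Each is computed only from positions visited before the trial or after the line itself. We then combine the candidates by a soft maximum.

**Candidate Lists.** For integers $0\le x<y$, let $\delta(x,y)$ be the largest $a\ge0$ such that $(x,y]$ contains a multiple of $2^a$. Let $\mathrm{lo}_a(x)=2^a\lfloor x/2^a\rfloor$ and $\mathrm{hi}_a(x)=\mathrm{lo}_a(x)+2^a$. For a finite set $S$ of nonnegative integers, put $\delta(S)=\{\delta(x,y):x,y\in S,\ x<y\}$, $\Lambda_0(S)=\emptyset$ and
$$\Lambda_k(S)=\big\{\mathrm{lo}_a(x),\ \mathrm{hi}_a(x):\ x\in S,\ a\in\delta(S)\cup\Lambda_{k-1}(\delta(S))\big\}.$$
The list $\Lambda_k(S)$ is increasing in $S$. For $x<y<z$ we have $\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\}$, so $|\delta(S)|\le|S|$. Induction then gives $|\Lambda_k(S)|\le(4|S|)^{k+1}$.

**The Statistic.** Fix positive integers $k$ and $M$, an even integer $B\ge2M$, and a number $\Gamma\ge(k+1)\ln(28B)$. Put $\lambda=\Gamma/B$ and $\gamma=4\Gamma/M$. Let $x=(x_0,x_1,\dots)$ be a strictly increasing sequence of nonnegative integers, and let $t\ge B$.

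For an integer $z>x_t$, define $r=r(z)$ by $x_{r-1}<z\le x_r$. The *margin* $s_t(z)$ is the largest $s\in[M]$ such that
$$z\in\Lambda_k\big(\{x_a:\ a\in[t-B+s,\,t-s]\cup[r+s,\,r+B-s]\}\big),\tag{2}$$
and it is $0$ if no such $s$ exists. The *score* of $z$ is
$$\sigma_t(z)=\big(\gamma s_t(z)-\lambda(r(z)-t)\big)_+ .$$
Integers $z\le x_t$ have score $0$. Define
$$V_t=e^{2\Gamma}+\sum_z\big(e^{\sigma_t(z)}-1\big),\qquad \Phi_t(x)=\frac{\ln V_t-2\Gamma}{\lambda}.$$
A positive score requires $r(z)<t+4B$. Hence $\Phi_t$ depends only on $x_{t-B},\dots,x_{t+5B}$, and at most $(28B)^{k+1}\le e^\Gamma$ scores are positive. Each score is at most $4\Gamma$, so $e^{2\Gamma}\le V_t\le e^{6\Gamma}$ and $0\le\Phi_t\le4B$.

Let $x'$ be another strictly increasing integer sequence. We call $x'$ a *$d$-detour of $x$ at $t$* if $x'_a=x_a$ for $a\le t$ and there are $b,b'\in[d]$ such that $x'_{t+b'+a}=x_{t+b+a}$ for all $a\ge0$. Its *gain* is $\Delta=b-b'$, the number of steps saved.

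**Proposition 5.1.** *Let $d\geq1$ be an integer with $M\ge16\Gamma d$, and let $n$ be a positive multiple of $B$. If $x_{B+n}<\mathrm{tw}(k)$, then*
$$\frac1n\sum_{t=B}^{B+n-1}\ \sup_{x'}\big|\Phi_t(x')-\Phi_t(x)-\Delta\big|\le Cd\Big(\frac{\Gamma dB}{M^2}+\frac{kM}B\Big),$$
*where the supremum is over all $d$-detours $x'$ of $x$ at $t$, and $\Delta$ is the gain of $x'$.*

The proof is in Appendix C.3. An algorithm observes only $\Phi_t(x')$. This suffices, because the unobserved value $\Phi_t(x)$ does not depend on which drafter was tried.

### 5.2 The ProbeSpec Algorithm

**Algorithm Design.** The *waste* of a round that produces $y$ tokens is $w=1-y/(L+1)\in[0,1)$. Every run satisfies
$$\mathrm{ST}=\frac N{L+1}+\text{total waste}.\tag{3}$$
A *stint of rate $\alpha$* uses one drafter repeatedly. After a round of waste $w$, it ends with probability $1-e^{-\alpha w}$.

Given $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, set $g=K/\varepsilon$, $m=g/\varepsilon$ and
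$$d=gm\chi,\quad\Gamma=k\chi,\quad M=k^2gm^3\chi^4,\quad B=2km\chi M,\quad n=\frac B\varepsilon,\quad\eta=\frac{\varepsilon m^2}{16KB^2}.$$
For each $k$, take $\chi$ to be the least positive integer with $\chi\ge32\ln B$. Then take $k$ to be the least positive integer with $\mathrm{tw}(k)\ge(L+1)n^3$. We have $\chi\le C\log(km)$, so $n$ is polynomial in $k$ and $K/\varepsilon$. It follows that $k\le\log^*L+\log^*(K/\varepsilon)+C$.

> **Algorithm 1: ProbeSpec**
>
> Start with $q$ uniform on $[K]$. Repeat the following *epoch*, halting as soon as EOS appears.
>
> 1. Set $p_j=(1-\varepsilon)q_j+\varepsilon/K$ for all $j$.
> 2. Draw $t\in\{B,\dots,B+n-1\}$ and $J\in[K]$ uniformly and independently.
> 3. Play $H=n+6B$ stints. Stint $t+1$, the *probe*, has drafter $J$ and rate $\varepsilon/m$. Every other stint has rate $\varepsilon$ and a drafter drawn independently from $p$.
> 4. Let $x'_0=0$, and let $x'_a$ be the end of stint $a$, measured from the start of the epoch. Set $\widehat R_j=\mathbf 1\{J=j\}\,K\Phi_t(x')/m$.
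> 5. Multiply each $q_j$ by $e^{\eta\widehat R_j}$ and normalize.

**Theoretical Analysis.** The following guarantee makes no assumption on the error sets.

**Theorem 5.2 (Upper Bound).** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every instance $\nu$,*
$$\mathbb E[\mathrm{ST}(\mathrm{ProbeSpec},\nu)]\le(1+C\varepsilon)\,\mathrm{ST}^*(\nu)+\widetilde O\big(K^{14}\varepsilon^{-26}(\log^*L)^9\big).$$

The proof is in Appendix C.4. Up to a common offset, $\widehat R_j$ estimates the speed of drafter $j$ relative to the current mixture $p$. We show that the $p$-average of these speeds is at most about $1$. We also show that the best drafter has speed above $1$ whenever the mixture falls behind it. Exponential weights can sustain such a difference only for a bounded number of epochs.

**Corollary 5.3 (Tightness Result).** *For fixed $K$ and $1<\rho<K$, as $L\to\infty$,*
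$$\Omega(\log^*L)\le\mathsf A_\rho(K,L)\le(\log^*L)^{9+o(1)}.$$
*Furthermore, $\mathrm{Reg}^*(T,K,L)=\widetilde O\big(K^2(\log^*L)^{1/3}T^{26/27}\big)$. Conversely, for fixed $K$ and $\alpha<1$, any bound $\mathrm{Reg}^*(T,K,L)\le F(L)T^\alpha$ that holds for all $T$ has $F(L)=\Omega\big((\log^*L)^{1-\alpha}\big)$.*

This answers the question of Section 3 up to the value of the exponent. The proof is in Appendix C.5.

## 6 Conclusions and Discussions

For autoregressive drafters, the polynomial dependence on $L$ in stopping time guarantees can be reduced to a power of $\log^*L$, and no further. Three questions remain open.

**The Exponent.** Our bounds place the exponent of $\log^*L$ between $1$ and $9$. They do not determine it.

**The Rate in $T$.** The exponent $26/27$ is not optimized. We do not know the best exponent that is compatible with a polynomial dependence on $\log^*L$.

**Other Drafters.** The lower bound applies to any class of configurations that contains vanilla speculative decoding. The upper bound uses (1) with a common $L$. It does not cover drafters whose prediction at a position depends on where the round began.

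## References

Alon, N., Livni, R., Malliaris, M., and Moran, S. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019. arXiv:1806.00949.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.

Chen, C., et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023. arXiv:2211.06387.

Cole, R. and Vishkin, U. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 1986.

Erdős, P., Hajnal, A., and Rado, R. Partition relations for cardinal numbers. *Acta Math. Acad. Sci. Hungar.*, 1965.

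Erdős, P. and Rado, R. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

Gravin, N., Sun, E., and Tang, Z. G. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023. arXiv:2204.01418.

Hou, Y., Zhang, F., Du, C., Zhang, X., Pan, J., Pang, T., Du, C., Tan, V. Y. F., and Yang, Z. BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*, 2025. arXiv:2505.15141.

Huang, Y., Li, X., Hou, Y., Zhang, F., Pan, J., and Tan, V. Y. F. SP²ec: Adaptive self-speculative decoding for vision-language models. arXiv:2610.18735, 2026.

Kaplan, H., Ligett, K., Mansour, Y., Naor, M., and Stemmer, U. Privately learning thresholds: Closing the exponential gap. *COLT*, 2020.

Kim, T., Jung, H., and Yun, S.-Y. Multi-drafter speculative decoding with alignment feedback. arXiv:2604.05417, 2026.

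Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.

Liu, H., Huang, J., Jia, Z., Park, Y., and Wang, Y.-X. Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. *ICLR*, 2026. arXiv:2510.20064.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Moran, S., Snir, M., and Manber, U. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.

## A Related Works

**Speculative Decoding.** The closest work is Hou et al. (2025), whose protocol and objective we adopt. Kim et al. (2026) bound the stopping time regret when acceptance rates are i.i.d. Huang et al. (2026) study wall-time regret for configurations with a single-peak structure. Liu et al. (2026) obtain full information by running every drafter on the verified text. They bound the regret in acceptance probability and accepted length, with polynomial dependence on the draft depth. We are not aware of an earlier bandit guarantee for arbitrary drafters with overhead subpolynomial in $L$, or of an earlier proof that the overhead must grow with $L$.

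**Ramsey Arguments.** Moran et al. (1985) used Ramsey's theorem to make an algorithm ignore numerical values. Our coloring by rounded output probabilities follows Alon et al. (2019). Gravin et al. (2023) show that universes of tower size suffice, and are sometimes necessary, to remove the advantage of numerical values in online ordinal problems. Theorem 4.1 applies this method to a new family of instances.

**Iterated Logarithms in Algorithms.** The recursion through $\delta$ goes back to the stepping-up construction of Erdős et al. (1965), and it also underlies Cole and Vishkin (1986). Lemma C.1 is in the spirit of private interior point algorithms (Bun et al., 2015; Kaplan et al., 2020; Cohen et al., 2023). Exponentiating a stable score is the idea of McSherry and Talwar (2007). Those methods output a point whose distribution is stable. Proposition 5.1 needs a different property, namely a statistic that responds with slope one to almost every local change of count. The weight update is that of Auer et al. (2002).

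## B Additional Discussions: Sampling Decoding

The models in Theorem 4.1 are deterministic, so the lower bound also holds under sampling.

For the upper bound, consider a position that is verified against drafter $i$. Let $P$ and $Q_i$ be the target and draft distributions there. Vanilla speculative sampling outputs token $a$ with probability $P(a)$. Given this output, the draft was accepted with probability $\min\{1,Q_i(a)/P(a)\}$.

We may therefore draw the whole text from the target model first. We then place each position in each $E_i$ independently, with the complementary probability. Every position is decided by at most one drafter, so (1) reproduces the law of the run. Theorem 5.2 applies conditionally on this random instance. Since $\mathbb E\min\le\min\mathbb E$, it also holds with $\mathrm{ST}^*$ replaced by the smallest expected stopping time of a fixed drafter.

## C Proofs of Main Results

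### C.1 Proof of Proposition 3.1

Each $f_i$ is nondecreasing and satisfies $f_i(x)>x$. Once a run has used drafter $i$ in $t$ rounds, its position is therefore at least the $t$-th iterate of $f_i$ at $0$. So a run has finished once it has used the best drafter $\mathrm{ST}^*$ times. This proves the first claim.

For the second claim, play the drafters in a uniformly random order, for $T$ rounds each. The expected number of rounds before the turn of the best drafter is at most $(K-1)T/2$. ∎

### C.2 Proof of Theorem 4.1

Put $n=KT$. The target repeats one token until EOS. Before EOS appears, the feedback thus consists only of the end positions of the rounds. The proof has three steps.

**Step 1: A set on which feedback is useless.** Let $y=(y_1<\dots<y_n)$ lie in $[L]$ and let $a\in[K]^n$. Let $\pi_y(a)$ be the probability that $\mathtt{ALG}$ plays $a$ when it is told that its rounds end at $y_1,y_2,\dots$, without EOS. Then $\pi_y$ is a distribution on $[K]^n$.

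Put $\zeta=1/((n+1)K^n)$, and color $y$ by the vector $(\lfloor\pi_y(a)/\zeta\rfloor)_a$. Since $2\le K\le n$, the number of colors is at most
$$\big(1+(n+1)K^n\big)^{K^n}\le q:=2^{2^{2n^2}}.$$
For $s=n(n+1)$ we have $3sq\log q\le q^3\le\mathrm{tw}(n+3)$, because $2n^2+2\le\mathrm{tw}(n+1)$. As $L\ge\mathrm{tw}(2n+2)$, Lemma E.1 gives $h_1<\dots<h_s$ in $[L]$ whose $n$-subsets all have the same color.

Let $\pi^0$ be $\zeta$ times this color. Then $\pi_y\ge\pi^0$ for every such subset $y$, and
$$\sum_a\pi^0(a)\ge1-K^n\zeta=\frac n{n+1}.$$

**Step 2: The instances.** In $\nu_{i,t}$, drafter $i$ errs at $h_{n+1},h_{2(n+1)},\dots,h_s$, and every other drafter errs at all of $h_1,\dots,h_s$. The text has length $N=h_{t(n+1)}$. All these positions are at most $L$, so the cap $x+L+1$ in (1) never applies. Thus $\mathrm{ST}^*(\nu_{i,t})=t$.

Ignore EOS and run $n$ rounds, tracking the index of the current position, with $h_0=0$. Drafter $i$ moves the index to the next multiple of $n+1$. Any other drafter adds one, and within $n$ rounds such steps never reach a new multiple of $n+1$. Hence position $N$ is reached exactly at the $t$-th use of drafter $i$.

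Each sequence $a$ determines an $n$-subset $y(a)$ of $\{h_1,\dots,h_s\}$, and it is played with probability $\pi_{y(a)}(a)\ge\pi^0(a)$. Let $\tau_{i,t}(a)$ be the time of the $t$-th occurrence of $i$ in $a$, or $n$ if there is none. The true run agrees with this one until EOS, so
$$\mathbb E[\mathrm{ST}(\mathtt{ALG},\nu_{i,t})]\ge\sum_a\pi^0(a)\,\tau_{i,t}(a).$$

**Step 3: Concluding the proof.** There are $n$ pairs $(i,t)$, and those that occur in $a$ do so at distinct times. Therefore $\sum_{i,t}\tau_{i,t}(a)\ge n(n+1)/2$. The average expected stopping time is at least $\frac n{n+1}\cdot\frac{n+1}2=\frac{KT}2$.

The average of $\mathrm{ST}^*$ is $(T+1)/2$. Together with Proposition 3.1, this gives the bounds on $\mathrm{Reg}^*$. It also gives $\mathsf A_\rho\ge((K-\rho)T-\rho)/2$. The last claim follows by taking $T=\lfloor(\log^*L-3)/(2K)\rfloor\ge\frac{\log^*L}{2K}-2$. ∎

### C.3 Proof of Proposition 5.1

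The proof has three steps. We bound the error of one detour by two terms, and then we bound the average of each term. Note that $\lambda\le\gamma/8$ and $\gamma d\le1/4$. Define
$$c_t=\frac1{V_t}\sum_{x_t<z\le x_{t+d}}\big(e^{\sigma_t(z)}-1\big)\in[0,1).$$

**Step 1: The error of one detour.** Fix $t$ and $x'$. We omit the subscript $t$ and use primes for quantities computed from $x'$. Let $F$ be the set of $z$ with $\sigma(z)>0$ or $\sigma'(z)>0$. Then $|F|\le2e^\Gamma\le e^{2\Gamma}$ and
$$V=(e^{2\Gamma}-|F|)+\sum_{z\in F}e^{\sigma(z)}.\tag{4}$$
The same identity holds for $V'$. We compare $V$ with $e^{-\lambda\Delta}V'$ term by term.

*Case 1: $z>x_{t+b}$.* Here $r'=r-\Delta$, and the sets in (2) coincide, so $s'=s$. Thus $|\sigma'-\sigma-\lambda\Delta|\le\lambda d$, and this difference is zero when $\sigma\ge\lambda d$. These terms, together with the first term of (4), change by at most $C\lambda d\,e^{2\Gamma}$ in total.

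*Case 2: $x_t<z\le x_{t+b}$.* Here $|r'-r|<d$. For $a\ge t+b$ we have $x_a=x'_{a-\Delta}$ and
$$(a-\Delta-r')-(a-r)=(t+b'-r')-(t+b-r)\in(-d,d).$$
So for $s>d$, the set in (2) for $x$ with parameter $s$ is contained in the set for $x'$ with parameter $s-d$. The same holds with $x$ and $x'$ exchanged. The two margins therefore differ by at most $d$, and $|\sigma'-\sigma-\lambda\Delta|\le2\gamma d$. These terms change by at most $C\gamma d\,(c_tV+2e^\Gamma)$ in total.

Every term changes by a factor in $[e^{-1/2},e^{1/2}]$, and $\gamma/\lambda=4B/M\le e^\Gamma$. Taking logarithms and dividing by $\lambda$ gives
$$\big|\Phi_t(x')-\Phi_t(x)-\Delta\big|\le Cd\Big(\frac\gamma\lambda\,c_t+\frac{e^{2\Gamma}}{V_t}\Big).\tag{5}$$

**Step 2: The average of $c_t$.** Let $z>x_{t+d}$. For $s>d$, the set in (2) at time $t+d$ with parameter $s$ is contained in the set at time $t$ with parameter $s-d$. Thus $s_{t+d}(z)\le s_t(z)+d$ and $\sigma_{t+d}(z)\le\sigma_t(z)+2\gamma d$.

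Write both $V_{t+d}$ and $(1-c_t)V_t$ in the form (4). Here $F$ is the set of $z>x_{t+d}$ whose score is positive at time $t$ or at time $t+d$. Comparing terms gives $V_{t+d}\le e^{2\gamma d}(1-c_t)V_t$, and hence
$$c_t\le2\gamma d+\ln V_t-\ln V_{t+d}.$$
The sum over $t$ telescopes, and $\ln V_t\in[2\Gamma,6\Gamma]$. Since $n\ge M$, the average of $c_t$ is at most $2\gamma d+4\Gamma d/n\le3\gamma d$.

**Step 3: The average of $e^{2\Gamma}/V_t$.** We use the following lemma, which is proved in Appendix D.1. It says that some gap can be hit without knowing either of its endpoints.

**Lemma C.1.** *For integers $0\le y_1<\dots<y_{k+2}<\mathrm{tw}(k)$, there is $i\in[k+1]$ such that $\Lambda_k(\{y_a:a\ne i,i+1\})$ meets $(y_i,y_{i+1}]$.*

Call $t$ *bad* if $V_t<e^{3\Gamma}$. Suppose that $B/2$ consecutive indices in $[B,B+n)$ include more than $(k+1)M$ bad ones. Then we can choose bad indices $t_1<\dots<t_{k+2}$ among them with gaps of at least $M$.

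Apply Lemma C.1 to $y_a=x_{t_a}$. It gives an index $i$ and a listed point $z\in(x_{t_i},x_{t_{i+1}}]$. Put $t=t_i$ and $r=r(z)$, so that $t<r\le t_{i+1}$. The indices $t_a$ with $a<i$ lie in $[t-B/2,\,t-M]$. Those with $a>i+1$ lie in $[r+M,\,r+B/2]$. Hence $s_t(z)=M$ and $\sigma_t(z)\ge4\Gamma-\Gamma/2$, which contradicts the badness of $t$.

The fraction of bad indices is therefore at most $2(k+1)M/B$. So the average of $e^{2\Gamma}/V_t$ is at most $2(k+1)M/B+e^{-\Gamma}\le CkM/B$. Substituting both averages into (5) and using $\gamma^2/\lambda=16\Gamma B/M^2$ completes the proof. ∎

### C.4 Proof of Theorem 5.2

The proof has four steps:

- relative speeds of the drafters;
- the gain of a probe;
- the bias of the estimator;
- summation over the epochs.

For the analysis we let runs continue beyond $N$ according to (1). Each round there has waste $L/(L+1)$, so all stints end almost surely.

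**Step 1: Relative speeds.** Consider the run of drafter $j$ from $x$, and let $W_j^x(y)$ be the total waste of its rounds that end at or before $y$. The end $Y$ of a stint from $x$ with drafter $j$ and rate $\alpha$ satisfies
$$\mathbb P(Y>y)=e^{-\alpha W_j^x(y)}.\tag{6}$$
The stint ends when its waste first exceeds an exponential variable of mean $1/\alpha$. Its expected waste is therefore at most $1/\alpha+1$.

Put $u_j=\varepsilon W_j^0$. Let $v$ be the first element of $E_j$ after $x$. The runs of drafter $j$ from $0$ and from $x$ both end a round at $v$, and they agree afterwards. Their rounds that end in $(x,v)$ have no waste. Therefore
$$\big|\varepsilon W_j^x(y)-(u_j(y)-u_j(x))\big|\le\varepsilon\qquad\text{for } y\ge x.\tag{7}$$

Fix a distribution $p$ with $p_j\ge1/g$ for all $j$. A *walk* from $x$ is the sequence $x=X_0<X_1<\cdots$ of endpoints of stints of rate $\varepsilon$, with drafters drawn independently from $p$. Let $\mu_x(v)$ be the probability that $v$ is a point of this walk. Define
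$$\kappa_j(x,y)=e^{-|u_j(y)-u_j(x)|/m},\qquad R_j(x)=\frac1m\sum_{a\ge1}\mathbb E_x\,\kappa_j(x,X_a).$$
We call $R_j$ the *relative speed* of drafter $j$. The next two lemmas are proved in Appendices D.2 and D.3.

**Lemma C.2.** *(a) For $x\le y$, the walks from $x$ and $y$ can be coupled so that they have the same points after some position $y^+\ge y$. Each has at most $G$ points in $[y,y^+]$, where $\mathbb P(G>s)\le(1-\frac1{2g})^s$ for integers $s\ge0$. In particular, for every function $\varphi$ with values in $[0,1]$,*
$$\Big|\sum_{v\ge y}\big(\mu_x(v)-\mu_y(v)\big)\varphi(v)\Big|\le2g.$$
*(b) For all $j,x,y$ and $a\ge0$, we have $\mathbb E_x\kappa_j(x,X_a)\le e^{-a/(8gm)}$ and $\sum_v\mu_x(v)\kappa_j(v,y)\le16gm$. In particular, $R_j\le8g$.*

**Lemma C.3.** *Let $n\ge m^3$ and $U_j=u_j(X_n)-u_j(X_0)$. For every starting point and every $j$,*
$$\frac1n\,\mathbb E\sum_{a<n}R_j(X_a)\ge2-\mathbb E\min\{U_j/n,2\}-C\varepsilon,$$
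$$\frac1n\,\mathbb E\sum_{a<n}\sum_ip_iR_i(X_a)\le1+C\varepsilon.$$

**Step 2: The gain of a probe.** Condition on everything before a given epoch. Let $X'$ be the sequence of stint endpoints in that epoch, continued indefinitely with the same $p$.

We construct a walk $X$ without a probe. It agrees with $X'$ up to index $t$. Given this common part, $J$, and the end $Y=X'_{t+1}$ of the probe, we couple the continuations from $X_t$ and from $Y$ by Lemma C.2(a). Then $X$ is a walk that is independent of $(t,J)$. Given $t$, $J$ and $X_t$, the continuation of $X$ is independent of $Y$.

Let $Z=\#\{a\ge1:X_{t+a}<Y\}$. Let $G_1,G_2\le G$ be the numbers of points of $X$ and $X'$ in $[Y,y^+]$. Then $X'$ is a detour of $X$ at $t$, with $b=Z+G_1+1$ and $b'=G_2+1$. So it is a $D$-detour for $D=Z+G+1$, and its gain satisfies $|\Delta-Z|\le G$.

By (6) and (7), conditionally on $t$, $X_t=x$ and $J=j$,
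$$e^{-\varepsilon/m}\,\mathbb E_x\kappa_j(x,X_a)\le\mathbb P(Z\ge a)\le e^{\varepsilon/m}\,\mathbb E_x\kappa_j(x,X_a).$$
Sum over $a\ge1$, and use $R_j\le8g$ and $\mathbb EG\le2g$. This gives
$$\big|\mathbb E[\Delta\mid t,X_t,J=j]-mR_j(X_t)\big|\le Cg.\tag{8}$$
Lemma C.2 also gives $\mathbb P(D>s\mid J)\le Ce^{-s/(16gm)}$. Since $32gm\ln B\le d\le B$,
$$\mathbb P(D>d\mid J)\le CB^{-2},\qquad\mathbb E\big[(4B+D)\mathbf 1\{D>d\}\mid J\big]\le C.\tag{9}$$

**Step 3: The bias of the estimator.** We apply $\Phi_t$ to both sequences after subtracting $X_0$. Call the epoch *long* if $X'_H-X'_0\ge\mathrm{tw}(k)$. On the event $\{D\le d\}$,
$$X'_H=X_{H+\Delta}\ge X_{B+n}.\tag{10}$$
Hence the event $\mathcal O=\{X_{B+n}-X_0\ge\mathrm{tw}(k)\}$, which is independent of $J$, has probability at most $\mathbb P(\text{long})+CB^{-2}$.

The parameters of ProbeSpec satisfy the conditions of Proposition 5.1, and
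$$d\Big(\frac{\Gamma dB}{M^2}+\frac{kM}B\Big)=2g+\frac g2 .$$
We bound $|\Phi_t(X')-\Phi_t(X)-\Delta|$ on three events.

- On $\{D\le d\}\setminus\mathcal O$, we use Proposition 5.1, since $t$ is uniform and independent of $X$.
- On $\{D\le d\}\cap\mathcal O$, the error is at most $5B$.
- On $\{D>d\}$, the error is at most $4B+D$, and (9) applies.

Together these give
$$\mathbb E\big[\,|\Phi_t(X')-\Phi_t(X)-\Delta|\ \big|\ J\big]\le Cg+5B\,\mathbb P(\text{long}).$$
Put $\beta=\mathbb E\Phi_t(X)/m$ and $\bar R_j=\frac1n\mathbb E\sum_{a=B}^{B+n-1}R_j(X_a)$. We have $\mathbb E\widehat R_j=\mathbb E[\Phi_t(X')\mid J=j]/m$ and $g/m=\varepsilon$. So (8) yields, for every $j$,
$$\big|\mathbb E\widehat R_j-\beta-\bar R_j\big|\le C\varepsilon+B\,\mathbb P(\text{long}).\tag{11}$$

**Step 4: Concluding the proof.** Let $*$ denote the best drafter, and put $U'=u_*(X'_H)-u_*(X'_0)$. Apply Lemma C.3 to the walk from $X_B$. Using $q\le p/(1-\varepsilon)$, (9) and (10), we obtain
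$$\sum_jq_j\bar R_j\le1+C\varepsilon,\qquad\bar R_*\ge2-\mathbb E\min\{U'/n,2\}-C\varepsilon.\tag{12}$$

Let $\Psi=-\ln q_*$, and let $\Psi'$ be its value after the update. Since $0\le\eta\widehat R_j\le1$,
$$\frac{\Psi'-\Psi}\eta\le\sum_jq_j\widehat R_j-\widehat R_*+\eta\sum_jq_j\widehat R_j^2 .$$
The last term has expectation at most $\eta K(4B/m)^2=\varepsilon$. When we insert (11) and (12), the offset $\beta$ cancels:
$$\frac{\mathbb E[\Psi'-\Psi]}\eta\le-1+C\varepsilon+\mathbb E\min\{U'/n,2\}+2B\,\mathbb P(\text{long}).\tag{13}$$

Let $\tau\le N$ be the number of epochs that begin before position $N$, and put $W^*=W_*^0(N)$. All these epochs except the last end before $N$. So their values of $\min\{U'/n,2\}$ sum to at most $\varepsilon W^*/n+2$, and at most $N/\mathrm{tw}(k)+1$ of them are long.

Whether an epoch begins before $N$ is determined by its past, so we may sum (13) over these epochs. The potential $\Psi$ starts at $\ln K$ and stays nonnegative. Hence
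$$(1-C\varepsilon)\,\mathbb E\tau\le\frac{\varepsilon W^*}n+\frac{\ln K}\eta+4B+\frac{2BN}{\mathrm{tw}(k)}.$$
Given its past, an epoch has expected waste at most $H(1/\varepsilon+1)+m/\varepsilon\le(1+C\varepsilon)n/\varepsilon$. For $\varepsilon_0$ small enough, the expected total waste is therefore at most
$$(1+C\varepsilon)W^*+\frac{Cn^2N}{\mathrm{tw}(k)}+\frac{Cn\ln K}{\varepsilon\eta},$$
where we used $B=\varepsilon n$ and $B\le1/\eta$.

By the choice of $k$, the middle term is at most $C\varepsilon N/(L+1)$. Since $B=2k^3K^5\varepsilon^{-9}\chi^5$, the last term is at most $Ck^9K^{14}\varepsilon^{-26}\chi^{15}\ln K$. Applying (3) to ProbeSpec and to the best drafter completes the proof. ∎

### C.5 Proof of Corollary 5.3

The bounds on $\mathsf A_\rho$ follow from Theorem 4.1 and from Theorem 5.2 with $C\varepsilon\le\rho-1$.

For the regret bound, put $T_0=K^{14}(\log^*L)^9$. If $T\ge T_0$, use Theorem 5.2 with $1/\varepsilon=\lceil(T/T_0)^{1/27}/\varepsilon_0\rceil$. This gives regret $\widetilde O(T_0^{1/27}T^{26/27})$. If $T<T_0$, Proposition 3.1 gives regret at most $KT\le KT_0^{1/27}T^{26/27}$.

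For the converse, apply Theorem 4.1 with $T=\lfloor(\log^*L-3)/(2K)\rfloor$. ∎

## D Supporting Propositions

### D.1 Proof of Lemma C.1

We use induction on $k$. The case $k=0$ is vacuous. For $k\ge1$, let $\delta_a=\delta(y_a,y_{a+1})$ for $a\in[k+1]$. These numbers are less than $\mathrm{tw}(k-1)$. Adjacent ones are distinct, because an interval that contains two multiples of $2^b$ also contains a multiple of $2^{b+1}$. So one of the following three cases occurs.

*Case 1: $\delta_{c-1}<\delta_c>\delta_{c+1}$ for some $c$.* Then $\delta_c=\delta(y_{c-1},y_{c+2})$ and $\mathrm{hi}_{\delta_c}(y_{c-1})\in(y_c,y_{c+1}]$. Take $i=c$.

*Case 2: $\delta_{c-1}>\delta_c<\delta_{c+1}$ for some $c$.* If $\delta_{c-1}\le\delta_{c+1}$, then $\mathrm{hi}_{\delta_{c-1}}(y_c)\in(y_{c+1},y_{c+2}]$. This point is computed from $y_{c-1}$ and $y_c$, so take $i=c+1$. Otherwise $\mathrm{lo}_{\delta_{c+1}}(y_{c+1})\in(y_{c-1},y_c]$. This point is computed from $y_{c+1}$ and $y_{c+2}$, so take $i=c-1$.

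*Case 3: $\delta_1,\dots,\delta_{k+1}$ is strictly monotone.* By induction there are $c\in[k]$ and $b\in\Lambda_{k-1}(\{\delta_a:a\ne c,c+1\})$ such that
$$\min\{\delta_c,\delta_{c+1}\}<b\le\max\{\delta_c,\delta_{c+1}\}.$$

- If the sequence increases, then $\delta_a=\delta(y_1,y_{a+1})$ for all $a$, and $\mathrm{hi}_b(y_1)\in(y_{c+1},y_{c+2}]$. Take $i=c+1$.
- If the sequence decreases, then $\delta_a=\delta(y_a,y_{k+2})$ for all $a$, and $\mathrm{lo}_b(y_{k+2})\in(y_c,y_{c+1}]$. Take $i=c$.

In both situations, let $S=\{y_a:a\ne i,i+1\}$. The point being rounded belongs to $S$, and $\delta(S)$ contains every $\delta_a$ with $a\ne c,c+1$. The constructed point thus lies in $\Lambda_k(S)$. ∎

### D.2 Proof of Lemma C.2

(a) Run the two walks independently, and reveal their random choices in order of position. Call a position $v\ge y$ a *trial* if it is a point of at least one walk. At a trial, at least one walk draws a fresh drafter. So with conditional probability at least $1/g$, both walks use the same drafter $i$ just after $v$.

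In that case, let $v^+$ be the first element of $E_i$ after $v$. Rounds that end in $(v,v^+)$ have no waste, so neither stint ends there. Both walks finish a round at $v^+$. With probability at least $e^{-2\varepsilon}\ge1/2$, neither stint ends at $v^+$, and we call the trial a *success*. The walks then have the same position and the same drafter, and we give them the same random choices from then on.

Each trial succeeds with conditional probability at least $1/(2g)$. Let $G$ be the number of trials up to and including the first success, and let $y^+$ be the corresponding $v^+$. These have the stated properties. The last claim follows from $\mathbb EG\le2g$.

(b) A step of the walk uses drafter $j$ with probability at least $1/g$. By (6) and (7), such a step increases $u_j$ by at least $1$ with probability at least $e^{-1-\varepsilon}\ge1/4$. Since $1-e^{-1/m}\ge1/(2m)$,
$$\mathbb E_x\kappa_j(x,X_1)\le1-\frac1{8gm}.$$
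The kernel $\kappa_j$ is multiplicative along increasing sequences, so the Markov property gives the first bound.

The same estimate shows that the expected number of points with $u_j$ in a given half-open unit interval is at most $4g$. Summing over such intervals on both sides of $u_j(y)$ gives
$$\sum_v\mu_x(v)\kappa_j(v,y)\le\frac{8g}{1-e^{-1/m}}\le16gm.\qquad∎$$

### D.3 Proof of Lemma C.3

For a finitely supported measure $\mu$ on positions and a number $c\ge1$, define
$$h(\xi)=\frac1c\sum_v\mu(v)\,e^{-(\xi-u_j(v))/c}\,\mathbf 1\{\xi\ge u_j(v)\},\qquad\mathcal E_{j,c}(\mu)=\int_{\mathbb R}h^2 .$$
Direct integration and Plancherel's identity give
$$\mathcal E_{j,c}(\mu)=\frac1{2c}\sum_{v,v'}\mu(v)\mu(v')e^{-|u_j(v)-u_j(v')|/c}=\frac1{2\pi}\int_{\mathbb R}\frac{\big|\sum_v\mu(v)e^{\mathrm i\omega u_j(v)}\big|^2}{1+c^2\omega^2}\,d\omega .$$
In particular, $\mathcal E_{j,m}(\mu)\le\mathcal E_{j,1}(\mu)$.

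**Step 1: The lower bound.** Let $\mu$ be the counting measure of $X_0,\dots,X_{n-1}$, and take $c=m$. By the Markov property,
$$\mathbb E\sum_{a<n}R_j(X_a)=\frac1m\,\mathbb E\sum_{a<n}\sum_{a'>a}\kappa_j(X_a,X_{a'})\ge\mathbb E\,\mathcal E_{j,m}(\mu)-\frac n{2m}.$$
Let $\varphi(\xi)$ equal $1$ on $[u_j(X_0),u_j(X_n)]$. Let it equal $2e^{-(\xi-u_j(X_n))/m}$ to the right of this interval, and $0$ to the left. Then $\int h\varphi=\int h=n$ and $\int\varphi^2=U_j+2m$.

From $\int(h-\varphi)^2\ge0$ and $\int h^2\ge0$ we obtain
$$\mathcal E_{j,m}(\mu)\ge2n-\min\{U_j,2n\}-2m.$$
Since $2m/n+1/(2m)\le C\varepsilon$, the first claim follows.

**Step 2: The upper bound on one block.** Put $R_p=\sum_jp_jR_j$ and $n_0=mg^2/\varepsilon=\varepsilon m^3$. For a starting point $x$, let $y=y(x)$ be the least position with $\mu_x([x,y])\ge n_0$. Let $\mu$ be the restriction of $\mu_x$ to $[x,y]$. Its mass $|\mu|$ lies in $[n_0,n_0+1]$.

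By Lemma C.2(a), for $v\ge x$,
$$R_j(v)\le\frac1m\sum_{v'>v}\mu_x(v')\kappa_j(v,v')+2\varepsilon .$$
Sum this inequality against $\mu(v)$. For $v\le y<v'$ we have $\kappa_j(v,v')=\kappa_j(v,y)\kappa_j(y,v')$. By Lemma C.2(b), these pairs contribute at most $(16gm)^2/m=256\,\varepsilon n_0$. The remaining pairs contribute at most
$$\mathcal E_{j,m}(\mu)\le\mathcal E_{j,1}(\mu)\le\sum_{v'}\mu(v')\sum_{v\le v'}\mu_x(v)\,e^{-(u_j(v')-u_j(v))}.\tag{14}$$

For each $v'\ge x$, exactly one stint starts at or before $v'$ and ends after $v'$. By (6) and (7),
$$1=\sum_jp_j\sum_{v\le v'}\mu_x(v)\,e^{-\varepsilon W_j^v(v')}\ge e^{-\varepsilon}\sum_jp_j\sum_{v\le v'}\mu_x(v)\,e^{-(u_j(v')-u_j(v))}.$$
So the $p$-average of the right side of (14) is at most $e^\varepsilon|\mu|$. Altogether,
$$\sum_v\mu(v)R_p(v)\le(1+C\varepsilon)|\mu|.\tag{15}$$

**Step 3: Summing over blocks.** Cut the walk into consecutive blocks, where a block whose first point is $x$ consists of the points in $[x,y(x)]$. By (15), given the past, the expected sum of $R_p$ over a block is at most $1+C\varepsilon$ times its expected size.

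Sum this inequality over the blocks that begin before index $n$. They contain $X_0,\dots,X_{n-1}$, and only the last of them can contain further points. If that block began at $x$ and contains $X_n$, then the conditional expected number of further points is $\mu_{X_n}([X_n,y(x)])$. By Lemma C.2(a), this is at most $n_0+1+2g\le C\varepsilon n$. Since $R_p\ge0$, the second claim follows. ∎

## E Supporting Lemmas

**Lemma E.1 (Erdős and Rado, 1952, in the form stated by Alon et al., 2019).** *Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. Let $s>n\ge2$ and $q\ge2$ be integers, and let $L\ge\mathrm{twr}_n(3sq\log q)$. Then every coloring of the $n$-subsets of $[L]$ with $q$ colors admits an $s$-subset of $[L]$ whose $n$-subsets all have the same color.*
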